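# The Second Learned Rule: Lower Bounds on Deciding Whether EBL Helps

Claude

*Autonomous unpublished manuscript*

## Abstract

When one learned direct rule is added to an irredundant knowledge base, some optimal derivation strategy uses it [Greiner and Likuski, 1989]. This paper shows how little further that result can be taken. We ask whether a learned rule *strictly lowers* the optimal expected cost of a query. Rules are non-recursive, function-free and have one antecedent, steps have unit cost, and lookups succeed independently. The input is the rule base as written.

Suppose the initial knowledge base is irredundant, and rules may mention constants. With unbounded arity, the question is PSPACE-complete for the first learned rule and **NEXP-complete for the second**. With any fixed positive bound on arity, it is polynomial for the first rule and NP-complete for the second. If the initial knowledge base may be redundant, it is NEXP-hard even for rules, of unbounded arity, that merely permute their arguments.

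The NEXP bounds establish intractability without any unproved assumption. They concern exact optimality, and use exponentially small probabilities.

## 1 Motivation

An Explanation-Based Learning (EBL) system compresses a successful chain of inferences into a new rule. Such a rule proves nothing new, so it is worth keeping only if it saves time, and often it does not [Minton, 1988].

Consider a knowledge base with three rules, which form the chain

Father(p q) ⇒ Parent(p q) ⇒ Guardian(p q) ⇒ Contact(p q).

A Contact query may lead the system to learn Parent(p q) ⇒ Contact(p q). It is always safe to reach Parent by this shortcut. Later, a Guardian query may suggest Father(p q) ⇒ Guardian(p q). There are now two equally short ways from Contact to Father. They leave different subgoals already reached, so the better one depends on what the system will try if the Father lookup fails. As the rules contain variables, this choice arises once for each instance of Contact that a derivation meets. We will show that these choices interact.

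Greiner and Likuski [1989] analyze learned rules using the expected-cost model of [Smith, 1989]. They find optimal strategies in essentially linear time when all redundancy comes from direct rules for the query. They report that the general task is NP-hard; the proof is in [Greiner, 1991]. They also discuss a natural test, which accepts a rule only if it strictly improves the optimal strategy. This paper determines the complexity of that test.

Later work has sharpened the hardness of neighboring problems. Scheduling with OR-precedence is strongly NP-hard on bipartite graphs [Happach and Schulz, 2020]. Expanding search [Griesbach et al., 2023] and Pandora's box with order constraints [Boodaghians et al., 2020] are NP-hard to approximate within some constant. All of these bounds take an explicit graph as input, and imply intractability only if P ≠ NP.

Succinct descriptions often turn NP-hardness into NEXP-hardness [Papadimitriou and Yannakakis, 1986], and using predicate arguments as bits is standard in logic programming [Dantsin et al., 2001]. We use both ideas. The new difficulty is that, in Theorem 2, two shortcuts through a tree must supply all of the redundancy. In Theorem 3, no rule may inspect its arguments.

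Section 2 sets up the model. Section 3 proves the bounds, and Section 4 discusses what they mean for EBL systems.

## 2 Framework

**Rules and Inference Graphs:** A rule has the form B(y) ⇒ A(x). Its arguments are variables or constants, and every variable of y occurs in x. No predicate depends recursively on itself. The query is a ground atom.

The nodes of the *inference graph* are the ground subgoals reachable from the query. There is an arc u → v for each rule that has v ⇒ u as an instance. The knowledge base is *irredundant* if this graph is a tree.

Each predicate has a rational probability in [0,1), written in binary. Each of its ground atoms is a stored fact with that probability, independently of the others. For an input of length N, the graph has depth at most N and size 2^poly(N). Its size is polynomial if the arity is bounded.

**Strategies:** A *strategy* is a sequence of unit-cost steps. Each step is a *lookup* at a node already reached, or a *reduction* along an arc leaving such a node. Every node of positive probability must be looked up, and execution stops at the first success. OPT(KB) denotes the least expected cost of a strategy.

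Deleting useless steps never raises the cost. We therefore assume that no node is entered twice, and that each lookup has positive probability and occurs once.

**The Benefit Test:** A *learned rule* is the composition, by resolution, of a chain of two or more rules. Each of its arcs joins the ends of an existing path, so it adds no nodes. It is *direct* if its conclusion matches the query. We say that R *helps* KB if

OPT(KB ∪ {R}) < OPT(KB).

Given an irredundant KB and rules R₁, R₂ learned from it, we ask:

- FIRST: does R₁ help KB?
- SECOND: does R₂ help KB ∪ {R₁}?

**Optimal Strategies for Trees:** We use the following algorithm [Garey, 1973; Smith, 1989]. A *segment* is a sequence of steps with expected cost e and failure probability q < 1. Its *ratio* is e/(1−q).

Discard subtrees that contain no lookup of positive probability, and work upwards. Each node sorts its own lookup, if any, and its children's segments by increasing ratio. A node other than the root then fuses its entering reduction with an initial run of this list, choosing the longest run that minimizes the resulting ratio. The list at the root is an optimal strategy.

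**Small Probabilities:** We will give each lookup a probability εw, where w is a positive integer *weight*. Reductions have weight 0. The *latency* of a strategy is the sum, over its steps, of weight times position.

**Lemma 1.** *Suppose two strategies have D steps each and the same lookups, of total weight W. If ε ≤ 1/(2DW²), then strictly smaller latency implies strictly smaller expected cost.*

*Proof.* Let W_t be the weight preceding step t. This step is executed with probability between 1 − εW_t and 1 − εW_t + ε²W²/2. Summing, the expected cost is D − εDW + ε·latency, plus an error in [0, ε/4]. Latencies are integers. ∎

We will always have D, W ≤ 2^poly(N), so a suitable ε has polynomially many bits.

In a tree, the *prerequisites* of a step are the reductions needed to reach it. A set of steps is *initial* if it is closed under prerequisites. The *density* of a nonempty set is its weight divided by its size. The next lemma is a form of the decomposition in [Sidney, 1975].

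**Lemma 2.** *Consider the orders of a tree's steps that respect prerequisites.*

*(a) Let I be an initial set of greatest density, and maximal among such sets. Every order of least latency begins with the steps of I.*

*(b) Partition the steps into blocks b, with sizes ℓ_b and densities ρ_b. Suppose that no subset of a block that is initial within that block is denser than the block. Suppose also that the blocks can be listed by non-increasing density without violating a prerequisite. Then the least latency is*

Σ_b lat(b) + Σ_{b<b′} ℓ_b ℓ_b′ min(ρ_b, ρ_b′),

*where lat(b) is the least latency of b on its own.*

*Proof.* (a) Let ρ be the density of I, let J be the remaining steps, and fix an order. Each prefix of I in this order is initial, so each suffix of I has density at least ρ. By maximality, each nonempty prefix of J has density below ρ.

Suppose there are h > 0 pairs in which a step of J precedes a step of I. Move I to the front, keeping the orders within I and J. The latency of I falls by at least ρh, while that of J rises by less than ρh.

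(b) In any order, each suffix of b has density at least ρ_b. So the latency that b′ adds to b is at least ρ_b times the number of pairs in which a step of b′ precedes a step of b. Adding the symmetric term gives at least ℓ_b ℓ_b′ min(ρ_b, ρ_b′). Equality holds throughout if the blocks are run in the listed order, each optimally and without interruption. ∎

**Computing with Rules:** Let the arguments of a subgoal be the constants 0 and 1. With a fresh predicate B, the two rules

B(x 0) ⇒ A(x) and B(x 1) ⇒ A(x)

*branch* on a new bit. To *evaluate* a Boolean gate, write one rule for each setting of its inputs. The conclusion displays that setting, and the antecedent appends the output. Exactly one of these rules matches any subgoal, so a circuit becomes a path. In the same way, a bit can select which of two predicates comes next.

In the knowledge bases of Theorems 1 and 2, before learning, a ground atom determines both its parent and the rule joining them. They are therefore irredundant for *every* goal.

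The two constants can also be removed. Give each predicate two extra arguments, pass them down unchanged, and write those variables in place of 0 and 1. If the query supplies 0 and 1 there, its inference graph is the same as before. Hence the unbounded-arity parts of Theorems 1 and 2 also hold for rules whose arguments are all variables, possibly repeated. The knowledge base is then irredundant for the query posed.

## 3 Deciding Whether a Learned Rule Helps

Subsection 3.1 treats one learned rule, and Subsection 3.2 treats two. Subsection 3.3 turns to rules that only permute their arguments.

### 3.1 The First Learned Rule

**One Rule Is Always Safe:** The argument of [Greiner and Likuski, 1989] for a direct rule extends to any single learned rule, however many instances it has.

**Lemma 3.** *Let KB be irredundant and R a learned rule. At each node entered by an R-arc, delete the original entering arc. The result is a tree, and it contains an optimal strategy for KB ∪ {R}.*

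*Proof.* Let u → v be an R-arc. As there is no recursion, u is the only ancestor of v with its predicate. So no other R-arc enters v, and no R-arc jumps over u. Every path to v therefore passes through u. A strategy that enters v by the original arc can use the R-arc at the same position, at no extra cost. ∎

It is much harder to tell whether this safe rule achieves anything.

**Theorem 1.** *FIRST is in P for bounded arity. For unbounded arity it is PSPACE-complete, even when the learned rule is direct.*

*Proof.* **Upper Bounds:** By Lemma 3, it suffices to run the tree algorithm twice and compare the costs. All segment costs and failure probabilities can be kept as integers over one denominator, the product of the denominators of all lookups. For bounded arity, this takes polynomial time.

In general, these integers have 2^poly(N) bits. Processing one level of the tree requires sorting, comparison, iterated addition and multiplication, and exact division. These operations have uniform circuits whose depth is polylogarithmic in their input length. There are at most N+1 levels, so the whole computation has uniform circuits of size 2^poly(N) and depth poly(N). Such circuits can be evaluated in polynomial space [Borodin, 1977]. Their input, the table describing the tree, can be recomputed on demand in polynomial space.

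**Lower Bound:** Take a quantified Boolean formula Q₁x₁ … Q_n x_n φ. The subgoal Val_{j,b}(x η) represents the claim that the formula has value b once its first j variables are set to x. The bits η only record the path taken.

For j < n, let ∘ be ∧ if Q_{j+1} is universal, and ∨ otherwise. For all bits b₀, b₁, e, include the reductions

Val_{j, b₀∘b₁}(x η) → And_{j,b₀,b₁}(x η) → Val_{j+1, b_e}(xe ηb₀b₁).

Below Val_{n,b}(x η), evaluate φ(x). End at a True leaf if the result is b, and at a False leaf otherwise.

Let G be the query, and add G → U, U → Val_{0,1} and U → T. The learned rule R gives the arc G → T. Assign the following weights, where 0 means that there is no lookup.

| Node | G, And | U | True | all others |
|---|---|---|---|---|
| Weight | 0 | 3 | 6 | 4 |

Choose ε as in Lemma 1, and work in the tree of Lemma 3. Every strategy enters every node, so an optimal strategy has least latency.

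Define the *surplus* of a set of steps as its weight minus twice its size. Consider the reduction into v together with all steps at or below v. Let sur(v) be the greatest surplus of a possibly empty initial subset of these steps. Then

sur(v) = max{ 0, −2 + max(0, w_v − 2) + Σ_{children v′} sur(v′) }.

Thus True leaves have value 2 and False leaves have value 0. A node of weight 4 adds its children's values. An And node whose children have values in {0,2} has value 2 if both do, and 0 otherwise. Only one pair (b₀,b₁) is correct for a given x. By induction, a Val node has value 2 if its claim is correct, and 0 if not.

So the best nonempty initial set in U's branch has surplus +1 if the formula is true, and −1 if it is false. The two steps of T's branch have density 2.

If the formula is true, the greatest density exceeds 2, and no densest initial set contains a step of T's branch. By Lemma 2(a), an optimal strategy begins with G → U. It can then use U → T in place of R, so R does not help.

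If the formula is false, T's branch is the only densest initial set. Every strategy without R begins with G → U, and so has more than the least latency. Thus R helps exactly when the formula is false. ∎

The same tree shows that finding even the *first step* of an optimal strategy for an irredundant knowledge base is PSPACE-hard.

### 3.2 The Second Learned Rule

**Theorem 2.** *SECOND is NEXP-complete for unbounded arity. It is NP-complete for every fixed positive bound on arity.*

For membership, construct the inference graph and compute OPT(KB ∪ {R₁}) using Lemma 3. Then guess a cheaper strategy and evaluate it exactly. The time is polynomial in the input and the size of the graph.

The rest of this subsection proves hardness. It uses the familiar fact that latency is a quadratic function of assignment choices; see, e.g., [Skutella, 2001].

**The Source Problem:** A tiling instance consists of a finite set of tiles, horizontal and vertical compatibility relations, and prescribed tiles for the first n cells of the bottom row. Deciding whether the 2ⁿ × 2ⁿ square can be tiled is NEXP-complete. For the n × n square it is NP-complete [van Emde Boas, 1997]. We begin with the large square.

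Add a *blank* tile, which is compatible only with itself and is allowed in every cell. Let Γ be the graph whose vertices are the allowed pairs (cell, tile). Two vertices are adjacent if they share a cell, or put incompatible tiles in neighboring cells.

Let M be the number of cells, Ω the set of blank vertices, and v* the blank vertex of the first cell. Independent sets have at most M vertices. Since the square is connected, those with exactly M vertices are Ω and the solutions of the tiling instance.

Encode vertices as s-bit strings, with s polynomial in the instance size. Call the unused strings *idle*, and give them degree 0. Degrees are at most a polynomial Δ ≥ 1. We can recognize vertices and list their neighbors in polynomial time.

Put ω_v = 1 for v = v*, ω_v = 2 for the other vertices, and ω_v = −1 for idle strings. For bits Y_v, one for each string, define

F(Y) = 3 Σ_{edges uv} Y_u Y_v − Σ_v ω_v Y_v.

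Identify Y with the set of strings it selects. Dropping an idle string, or a vertex with a selected neighbor, lowers F. So every minimizer is an independent set of vertices. A tiling has value −2M, the set Ω has value 1 − 2M, and any smaller independent set has value at least 2 − 2M. Hence:

> (∗) If there is a tiling, Ω does not minimize F. Otherwise Ω is its only minimizer.

**The Knowledge Base:** Let

c = 2m + 1, k = 36cΔ, Λ = (c+1)2^m,

where m = O(s + log Δ) is large enough that 2^m > 4k·2^s + 1.

From the query, branch on all s-bit strings v. For each v, evaluate a circuit that computes 2k numbers of m bits each, called *labels* and specified below. Call the resulting node S_v. It is followed by a chain whose rules pass all arguments on unchanged:

S_v → A_{v,0} → ⋯ → A_{v,k} → B_{v,0} → ⋯ → B_{v,k} → Z_v.

The same rules serve every v. The two learned rules compose overlapping parts of this chain:

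R₁ gives the arcs S_v → B_{v,0}, and R₂ gives the arcs A_{v,k} → Z_v.

For 1 ≤ j ≤ k, a subtree called a *job* hangs from each of A_{v,j} and B_{v,j}. Each job has its own label y. It consists of one reduction to a new node, which has m leaf children. For 0 ≤ r < m, bit y_r of the label selects the predicate of leaf r, whose lookup has weight Λ + 2^r y_r. So a job has c steps and total weight mΛ + y.

Each Z_v has weight (k+2)(m+1)Λ. The nodes from just below the query down to the S_v are *heavy*, as are all A_{v,0} and B_{v,0}. Heavy nodes have weight 4(m+1)Λ. There are no other lookups.

Every strategy enters every node, so all strategies have the same number of steps. Choose ε as in Lemma 1.

**The Remaining Choices:** As S_v is reached before A_{v,k}, we may assume that R₁ is used to enter every B_{v,0}. One choice remains for each v. We say that v *takes side A* if Z_v is entered by R₂, and *takes side B* otherwise.

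For v ∈ Ω, let Y_v = 1 mean side B. For other strings, let Y_v = 1 mean side A. Then the strategies that avoid R₂ are exactly those with Y = Ω.

Fix Y, which fixes a tree. Partition its steps into four kinds of block:

1. The reduction into a heavy node, with its lookup. The size is 2.
2. For each v, the reductions into nodes 1, …, k of its chosen side, the reduction into Z_v, and the lookup there. The size is k+2.
3. A job on the chosen side. We call it *paid*. The size is c.
4. A job on the other side, with the reduction into the node from which it hangs. We call it *unpaid*. The size is c+1.

We check the hypotheses of Lemma 2(b). Blocks of the first two kinds are chains with all their weight on the last step.

A job block has size L + 2m, where L is 1 or 2. A proper initial subset of positive weight contains t lookups, with 0 < t < m. It has at least L + 2t steps and weight at most tΛ + 2^m. The inequality

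(tΛ + 2^m)/(L + 2t) ≤ mΛ/(L + 2m)

is equivalent to 2^m(L + 2m) ≤ ΛL(m − t), which holds by the choice of Λ.

The four kinds are listed in decreasing order of density. For the last two, this is because mΛ/c > (mΛ + 2^m)/(c+1).

Finally, the labels on each side will be non-increasing in j. Sorting the blocks by density, with ties broken from the top of the tree down, therefore respects all prerequisites.

**The Least Latency:** Call each pair (v,j), with 1 ≤ j ≤ k, a *port*. There are P = k·2^s ports, each with one paid and one unpaid job.

In Lemma 2(b), the terms involving blocks of kinds 1 and 2 have a sum independent of Y. Making a job unpaid increases its own lat(b) by its weight. A paid and an unpaid job contribute c times the weight of the unpaid one. The common weight mΛ contributes only a constant. So, up to an additive constant, the least latency is

c Σ_{paid pairs} min(y,y′) + (c+1) Σ_{unpaid pairs} min(y,y′) + (cP+1) Σ_{unpaid} y.  (1)

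**Choosing the Labels:** A port is either *null*, with both labels 0, or assigned to a *slot* σ ≥ 1, with labels 2σ and 2σ+1. Null ports contribute nothing to (1).

For a port of v in slot σ, write the paid label as 2σ + h. The unpaid label is then 2σ + 1 − h. By deciding which side has the odd label, we can make h equal either Y_v or 1 − Y_v.

Let a_σ be the number of ports in slots above σ. For two ports in different slots, the minima in (1) come from the lower slot. Charging these terms and the last sum to the ports, a port in slot σ contributes, up to a constant,

c·a_σ·h + (c+1)a_σ(1−h) + (cP+1)(1−h) = constant − (a_σ + cP + 1)h.  (2)

Two ports that share a slot contribute, in addition and up to a constant,

c·hh′ + (c+1)(1−h)(1−h′).  (3)

A *gadget* occupies two consecutive slots, which it shares with no other gadget. There are two types.

- A *single gadget* for v has one port of v in each slot. Take h = Y_v in the upper slot and h = 1 − Y_v in the lower. As a_σ is larger by 1 in the lower slot, (2) gives Y_v plus a constant. Exchanging the two settings gives −Y_v plus a constant.
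- A *pair gadget* for an edge uv has one port of u and one of v in each slot. Take the values Y_u, Y_v in the upper slot and their complements in the lower. Up to a constant, (2) and (3) give

  2(Y_u + Y_v) + (2c+1)[Y_uY_v + (1−Y_u)(1−Y_v)].

  This is (4c+2)Y_uY_v − (2c−1)(Y_u + Y_v) plus a constant.

Use three pair gadgets for each edge. For each string v, put

μ_v = 3(2c−1)·deg(v) − (4c+2)ω_v,

and use |μ_v| single gadgets with the sign of μ_v. Summing,

**least latency for Y = (4c+2)·F(Y) + a constant.**

We must still check that a small circuit computes the labels. String v uses 2(3·deg(v) + |μ_v|) ≤ k ports. Let v own its single gadgets, and let the smaller endpoint own each pair gadget.

Read v as an integer. Give its t-th gadget the number g = kv + t, counting from t = 0, and the slots 2g+1 and 2g+2. All labels then fit in m bits. List the ports of v by decreasing slot, and pad the list with null ports. The labels are now non-increasing along each side, as promised. They are computable from v in polynomial time, so the circuit can be constructed in polynomial time.

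**Completing the Reduction:** If there is a tiling, then by (∗) some strategy has lower latency than every strategy that avoids R₂. If there is none, every strategy that uses R₂ has higher latency than the best one that avoids it. By Lemma 1, R₂ helps exactly when there is a tiling.

For bounded arity, start from the n × n square and take s logarithmic. Give each string v a constant κ_v. Replace the branching and the circuit by the rules S(κ_v) ⇒ G, where G is the query. The chain uses unary predicates and one variable, so R₁ and R₂ remain single rules. Write the rules leading to the leaves of each job separately for each κ_v. This knowledge base has polynomial size, and the analysis is unchanged. ∎

### 3.3 Rules That Only Permute Their Arguments

The constructions above use rules that match only some subgoals. With arbitrary redundancy, this ability is unnecessary.

Call B(y) ⇒ A(x) a *permutation rule* if x consists of distinct variables and y is a rearrangement of x. An example is Child(q p) ⇒ Parent(p q).

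**Theorem 3.** *For possibly redundant knowledge bases of unbounded arity, deciding whether a learned rule helps is NEXP-hard. This holds even if all rules are permutation rules, all nonzero probabilities are equal, and the learned rule is direct and composes just two rules.*

*Proof.* Every predicate will have 2r arguments, grouped into r pairs, and the query G will have 2r distinct constants. Each rule exchanges the arguments within some of the pairs. A subgoal is then a predicate with an r-bit vector, and each rule adds a fixed vector modulo 2. The query has vector 0.

A *fan* is a sequence of r levels of rules, with fresh inner predicates. Level j keeps bit j, flips it, or offers both options through two rules. Every path through a fan has r−1 inner nodes.

Take Γ from Subsection 3.2, for the large square. Divide the vector into fields (u, v, α, β, τ). Fix a circuit that tests whether u < v are vertices, v is the α-th neighbor of u, and u is the β-th neighbor of v. Call a vector *valid* if τ lists the gate values of an accepting computation on the other fields. Valid vectors correspond one-to-one with the edges of Γ.

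A vector is invalid exactly when it shows a *local violation*, namely an incorrect gate or a rejecting output. Each violation is a setting of at most three bits.

The knowledge base has four parts.

1. A binary tree leads from G to Pre(u,u,0,0,0), for every s-bit string u. Each level offers to flip the same bit in both of the first two fields. Below each leaf is a path Pre → K₁ → K₂ → Pick, which leaves the vector unchanged. Call its last node Pick_u.
2. For each neighbor index, two fans lead from Pick to a predicate Edge. The left fan keeps the first field, sets α to that index, and offers both options for every other bit. The right fan does the same with the second field and β.
3. For each local violation, a fan leads from G to Edge. It sets the violating bits and offers both options for every other bit.
4. There is a path G → C₁ → C₂ → Pick_{v*}.

The learned rule R gives the arc G → C₂.

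Give probability ε to the non-root nodes of the binary tree, to the inner nodes of part 3, and to Edge. Call these nodes *required*. All other probabilities are 0, and the remaining non-root nodes are *optional*.

The length of a strategy is a constant plus the number of optional nodes it enters. A strategy of length D has expected cost between D − εD² and D. For a sufficiently small ε = 2^−poly, a shorter strategy is therefore always strictly cheaper.

Every required node other than a valid Edge node can be reached through required nodes alone. A valid node Edge(u,v,α,β,τ) can be reached only through left fan α from Pick_u, or right fan β from Pick_v. Either pair, (u,α) or (v,β), determines the valid vector. So the r−1 inner nodes on these routes are never shared between different valid vectors.

It follows that the set C of strings u whose Pick_u is entered must cover every edge of Γ. Apart from r−1 inner nodes per edge, the number of optional nodes entered is at least

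- 3|C|, if R is not used;
- 3|C| − 1, if R is used and v* ∈ C;
- 3|C| + 1, if R is used and v* ∉ C.

The first two bounds are attained for every cover to which they apply. Hence R helps exactly when some minimum vertex cover contains v*.

The minimum covers are the complements of Ω and of the tilings. The complement of Ω omits v*, while the complement of a tiling contains it. So R helps exactly when there is a tiling. ∎

**Corollary.** *There is a δ > 0 such that no deterministic algorithm running in time O(2^(N^δ)) solves SECOND for unbounded arity, or the problem of Theorem 3.*

*Proof.* By the time hierarchy theorem, some language in EXP ⊆ NEXP cannot be decided in time O(2ⁿ). It reduces in polynomial time to each problem, with instances of length O(n^a) for some constant a. Take δ = 1/(2a). ∎

## 4 Conclusions

**Tie to EBL Systems:** These bounds have three consequences.

- The principle that an optimal strategy can always use the learned shortcut holds for one rule (Lemma 3) and fails for two. Both rules in Theorem 2 are of the ordinary kind: each joins a goal to a lookup of positive probability.
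- Deciding whether to keep a rule can be provably harder than answering the query. Given the stored facts, derivability is in NP, since a derivation has at most N reductions. The nondeterministic time hierarchy theorem gives NP ≠ NEXP.
- The linear-time bounds of [Greiner and Likuski, 1989] count one arc for each rule, and we do not contradict them. They cannot be extended to polynomial bounds in the written size of the knowledge bases considered here unless P = PSPACE (Theorem 1).

Greiner and Likuski exclude constants from rules to simplify their presentation. That restriction matters in two cases, in each of which any fixed number j of learned rules can be handled in polynomial time.

First, suppose that the rules are constant-free and the arity is at most a. Each learned rule then adds at most a^a arcs to the tree. We can run the tree algorithm on each of the at most 2^(j·a^a) spanning trees.

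Second, suppose that the rules are constant-free and the knowledge base is irredundant for every goal. Every rule for a predicate matches a goal whose arguments are all equal, so the predicates below the query themselves form a tree. Each learned rule then adds at most one arc.

**Extensions:** Our bounds concern exact comparison. The benefit in Theorem 2 is minute, and in Theorem 3 it is about one step out of exponentially many. We leave open the complexity of detecting a constant-factor benefit, and the case in which all nonzero probabilities are bounded away from zero.

**Results:** For an irredundant initial knowledge base whose rules may mention constants, the benefit test has the following complexity.

| | First learned rule | Second learned rule |
|---|---|---|
| Fixed positive bound on arity | in P | NP-complete |
| Unbounded arity | PSPACE-complete | NEXP-complete |

For arbitrary redundancy and unbounded arity, it is NEXP-hard even when rules only permute their arguments.

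## References

[Boodaghians et al., 2020] S. Boodaghians, F. Fusco, P. Lazos and S. Leonardi. Pandora's box problem with order constraints. arXiv:2002.06968.

[Borodin, 1977] A. Borodin. On relating time and space to size and depth. *SIAM Journal on Computing* 6.

[Dantsin et al., 2001] E. Dantsin, T. Eiter, G. Gottlob and A. Voronkov. Complexity and expressive power of logic programming. *ACM Computing Surveys* 33.

[Garey, 1973] M. R. Garey. Optimal task sequencing with precedence constraints. *Discrete Mathematics* 4.

[Greiner, 1991] R. Greiner. Finding optimal derivation strategies in redundant knowledge bases. *Artificial Intelligence* 50.

[Greiner and Likuski, 1989] R. Greiner and J. Likuski. Incorporating redundant learned rules: A preliminary formal analysis of EBL. *IJCAI-89*.

[Griesbach et al., 2023] S. M. Griesbach, F. Hommelsheim, M. Klimm and K. Schewior. Improved approximation algorithms for the expanding search problem. arXiv:2301.03638.

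[Happach and Schulz, 2020] F. Happach and A. S. Schulz. Approximation algorithms and LP relaxations for scheduling problems related to min-sum set cover. arXiv:2001.07011.

[Minton, 1988] S. Minton. Quantitative results concerning the utility of explanation-based learning. *AAAI-88*.

[Papadimitriou and Yannakakis, 1986] C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control* 71.

[Sidney, 1975] J. B. Sidney. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research* 23.

[Skutella, 2001] M. Skutella. Convex quadratic and semidefinite programming relaxations in scheduling. *Journal of the ACM* 48.

[Smith, 1989] D. E. Smith. Controlling backward inference. *Artificial Intelligence* 39.

[van Emde Boas, 1997] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*. Marcel Dekker.
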